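# Instance-optimal exact maximum inner product search using posterior sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods for maximum inner product search (MIPS) are commonly compared by plotting accuracy against the number of inner products taken with the query. We show that, for Gaussian queries, one simple method attains the best possible curve on *every* data set, up to a polylogarithmic factor in cost. The method is a form of Thompson sampling: simulate a query consistent with the scores seen so far, and score the point that wins for it. Suppose that some procedure, using $T$ adaptively chosen inner products with arbitrary vectors, misses the exact answer among $n$ points with probability $p$. Then posterior sampling misses it with probability at most $(1+\epsilon)p+\delta$ after $T\cdot\mathrm{poly}(\log(n/\delta)/\epsilon)$ inner products. The overhead does not depend on the dimension, on the geometry of the data, or on the mean and covariance of the query. Only inner products with data points are needed, and polylogarithmically many rounds of adaptivity suffice. The proof also yields a potential function that limits every procedure. Our cost measure is the number of inner products. Choosing them takes polynomial time, or the choices can be stored in a randomized partition tree whose size is exponential in its depth.

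**Keywords** Maximum inner product search · Instance optimality · Thompson sampling · Randomized partition trees

## 1 Introduction

In maximum inner product search (MIPS) we are given a set $S=\{x_1,\dots,x_n\}\subset\mathbb R^d$ in advance. On receiving a query $q\in\mathbb R^d$ we must find

$$X=\arg\max_i\; q^\top x_i. \tag{1}$$

Keivani et al. (2018) reduce (1) to nearest neighbor search (NNS) and solve it with randomized partition trees (RPTs). They rank four reductions by a potential function, measure efficiency by the number of inner products per query, and close by asking for an optimal reduction.

A reduction matters through the accuracy–efficiency trade-off that it produces. We therefore study the two questions that lie behind theirs:

- Is there one method whose trade-off is close to the best achievable on each individual data set?
- Is there a potential function that limits all methods, and not only a particular tree?

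We answer both positively when the query has a known Gaussian law. The data set is arbitrary. The benchmark is the best procedure designed for that data set and that law, with unlimited space and computation, taking inner products of the query with any vectors it likes. Suppose that it uses $T$ inner products. For any fixed tolerance, posterior sampling matches its accuracy to within that tolerance using $O(T\log^6 n)$ inner products, all with data points, in $O(\log^4 n)$ rounds (Theorem 1). Its expected cost to reach the exact answer is within a factor $O(\log^7 n)$ of the optimum (Corollary 2).

Every Gaussian vector arises as a vector of scores, once known offsets are allowed. The theorem therefore also says that a Thompson sampling rule is nearly optimal for locating the maximum of an arbitrary finite Gaussian process from noiseless observations. To our knowledge, no efficient rule was previously known to come within a polylogarithmic factor of the best policy for this problem.

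The proof has two halves. First, a procedure cannot find the answer unless its measurements, on average, already overlap the directions of the likely answers. Second, as long as those directions overlap any low-dimensional set of measurements, scoring random likely answers reduces the variance of the winning score. This cannot continue for long, whatever range of scales the data has.

Section 2 reviews earlier work and fixes the cost model. Section 3 gives the algorithm and proves the main theorem. Section 4 turns the algorithm into a partition tree. Section 5 gives two examples, and Sect. 6 discusses limitations and open questions.

## 2 Background and related work

### 2.1 Existing solutions for MIPS

Several transformations reduce MIPS to NNS (Shrivastava and Li 2014; Bachrach et al. 2014; Neyshabur and Srebro 2015). Keivani et al. (2018) compare four of them, called **T1**–**T4**, using the potential function of Dasgupta and Sinha (2015), which controls the failure probability of an RPT. Branch-and-bound trees work directly on inner products (Ram and Gray 2012). Curtin et al. (2013) bound their cost in terms of an expansion constant and a directional concentration constant.

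Each of these guarantees is a sufficient condition for one method to work. None compares that method with the best one for the given data. Other work fits an index within a prescribed family, such as hash functions (Andoni and Beaglehole 2022) or partition trees (Khanna et al. 2026).

### 2.2 Adaptive search under a prior

Posterior sampling is due to Thompson (1933). Redrawing until a different candidate wins, as we do, appears in the top-two rule of Russo (2020). Our contribution is the guarantee.

Russo and Van Roy (2016) bound the regret of Thompson sampling in linear problems in terms of the dimension. Noiseless Gaussian process optimization has been analyzed for smooth kernels (de Freitas et al. 2012) and for Brownian motion (Grill et al. 2018). Wüthrich et al. (2021) treat arbitrary Gaussian priors, but compare the value found with the maximum value, rather than the cost with the least possible cost. With noisy observations, the regret of Thompson sampling can be far from instance-optimal (Lattimore and Szepesvári 2017).

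The closest competitive guarantees come from active learning over a finite set of hypotheses. There, greedy rules are within a factor $O(\log(1/p_{\min}))$ of the best policy, where $p_{\min}$ is the smallest prior probability (Dasgupta 2004; Golovin et al. 2010). In our problem a hypothesis is a whole query. Discretizing it makes this factor $\Omega(d)$, which is vacuous because $d$ inner products always suffice.

### 2.3 The cost model

We allow known offsets and define the *scores* $Y_i=q^\top x_i+b_i$, for $n\ge2$ points. MIPS is the case $b_i=0$, and Euclidean NNS is the case $b_i=-\|x_i\|^2/2$. The query has law $N(\mu,\Sigma)$. We delete duplicates among scores that agree almost surely, so that ties have probability zero. Let $X$ be the index of the largest score.

A *procedure with budget $T$* knows the data and the law of $q$. It chooses up to $T$ vectors $w$, adaptively and possibly at random, learns $q^\top w$ for each, and outputs an index $J$. The optimal trade-off is

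$$\operatorname{err}(T)=\inf\Pr(J\ne X),$$

where the infimum is over all procedures with budget $T$.

This covers hyperplane trees and projection-based hashing after any reduction that is affine in the query, such as **T3**, however the data points are transformed. The other three reductions also use the number $\|q\|$, which the model does not supply. If that number is rounded to one of $k$ values, they are covered with budget $k(T+1)$: try every value and keep the output with the best score.

Write $q=\mu+\Sigma^{1/2}g$ with $g\sim N(0,I)$. Replacing $x_i$ by $\Sigma^{1/2}x_i$ and $b_i$ by $b_i+\mu^\top x_i$ preserves the scores, and an inner product with $q$ can be obtained from one with $g$. In the proofs we therefore take the query to be $g$.

The *transcript* of a procedure consists of its random choices, its vectors and the answers that it receives. We use the following standard fact.

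**Fact 1** *Let $P$ be the orthogonal projection onto the span of the vectors chosen by a procedure with budget $T$, and let $\Pi=\mathbb EP$. Given the transcript, $(I-P)g$ has law $N(0,I-P)$. Moreover $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le T$, and for every fixed $v$,*

$$\mathbb E\|Pv\|^2=\mathbb E(v^\top Pg)^2=v^\top\Pi v.$$

To see this, orthonormalize the vectors as they are chosen. Each new answer $a_k=w_k^\top g$ is standard normal given the past, and the first claim follows by induction. Also $v^\top Pg=\sum_k a_k\,v^\top w_k$ is a sum of martingale differences, which gives the identity.

## 3 Maximum inner product search with posterior sampling

The algorithm works in rounds. Let $\mathcal F_t$ be its history after $t$ rounds. By Fact 1, given $\mathcal F_t$ we can write

$$Y_i=\mu_t(i)+s_t(i)\,v_t(i)^\top g.$$

Here $\mu_t(i)$ and $s_t(i)$ are the conditional mean and standard deviation. The unit vector $v_t(i)$ is the direction of the part of $x_i$ orthogonal to all points scored so far.

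Call an index $i$ *settled* if $s_t(i)=0$, and *open* otherwise. Settled scores are known exactly. Let $y_t$ be the largest of them, or $-\infty$ if there are none.

**Algorithm 1** Posterior sampling for MIPS

> **Input:** data $S$, the law of the query, batch size $m$, number of rounds
> **Output:** an index
>
> 1. In each round, provided that some index is open:
>    - (a) Draw a simulated query from the conditional law of $q$ given the history. Redraw until its winning index is open, and record that index. Do this $m$ times independently.
>    - (b) Compute the true scores of the recorded indices.
> 2. **return** the settled index with the largest score.

Let $E_t$ be the event that $X$ is open after $t$ rounds. This is exactly the event that the output at that time is wrong, and these events decrease with $t$. Put

$$e_t=\Pr(E_t),\qquad \eta_t=\Pr(E_t\mid\mathcal F_t),\qquad \pi_t(i)=\Pr(X=i\mid\mathcal F_t,E_t).$$

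Given $\mathcal F_t$, step (a) draws $m$ independent indices from $\pi_t$, independently of $g$. If no index is open then $\eta_t=0$, and we set $\pi_t=0$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Take any $n$ points in any dimension, any offsets and any Gaussian query law. Let $T\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\ell=\ln(n/(\epsilon\delta))$. If the number of rounds $t$ and the number of inner products $mt$ satisfy*

$$t\ge C\epsilon^{-10}\ell^4\ln(1/\delta),\qquad mt\ge C\epsilon^{-20}\ell^6\ln(1/\delta)\cdot T,$$

*then Algorithm 1 errs with probability*

$$e_t\le(1+\epsilon)\operatorname{err}(T)+\delta.$$

With $m=1$ the algorithm does not need to know $T$, $\epsilon$ or $\delta$. A single run follows the whole optimal curve.

The algorithm can be implemented in polynomial time by stopping the search whenever $k$ consecutive redraws fail. Each recorded index then adds at most $\max_\eta\eta(1-\eta)^k\le1/k$ to the error probability. Taking $k=\lceil mt/\delta\rceil$ adds at most $\delta$ in total.

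### 3.1 A lower bound for every procedure

We first need a relative form of the anti-concentration inequality of Nazarov (2003). The proof follows the density argument of Chernozhukov et al. (2015).

**Lemma 1** *Let $\Psi=\max_i(v_i^\top g-c_i)$, where the $v_i$ are at most $n$ unit vectors and the $c_i$ are real. For $\lambda\ge1$ and $\tau>0$,*

$$\Pr(0<\Psi\le\tau)\le\tau\left(2\lambda\Pr(\Psi>0)+ne^{-\lambda^2/2}\right).$$

*Proof* We may assume that the $v_i$ are distinct. Let $\varphi$ and $\bar F$ be the standard normal density and upper tail. Let $g^{(i)}$ be the part of $g$ orthogonal to $v_i$. Then $\Psi$ has density $f(r)=\sum_i\varphi(c_i+r)G_i(r)$, where

$$G_i(r)=\Pr\left(v_k^\top g^{(i)}+(c_i+r)v_k^\top v_i-c_k\le r\ \text{ for all }k\ne i\right).$$

Since $v_k^\top v_i\le1$, each $G_i$ is nondecreasing. Hence $\Pr(\Psi>r)\ge\sum_i\bar F(c_i+r)G_i(r)$.

The ratio $\varphi/\bar F$ is increasing, and its value at $\lambda$ is at most $\lambda+1/\lambda\le2\lambda$. So $\varphi(a)\le2\lambda\bar F(a)+e^{-\lambda^2/2}$ for every real $a$. This gives $f(r)\le2\lambda\Pr(\Psi>r)+ne^{-\lambda^2/2}$. Integrate over $(0,\tau]$. □

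In the next theorem nothing has been measured yet. Thus $i$ is open when $x_i\ne0$, and $v_i=x_i/\|x_i\|$. The matrix $\Pi$ plays the role of the revealment of a Boolean decision tree. The idea of resampling what the procedure has read comes from that subject (O'Donnell et al. 2005; Schramm and Steif 2010).

**Theorem 2** *Consider a procedure that ends by computing the score of its output $J$. Let $\Pi$ be as in Fact 1, and let $\eta=\Pr(X\text{ is open})$. Fix $\rho\in(0,1)$ and $\lambda\ge1$. Call an open index $i$* exposed *if*

$$v_i^\top\Pi v_i>\theta,\qquad\text{where }\ \theta=\frac{\rho^6}{16\lambda^4}.$$

*Then*

$$\Pr(J\ne X)\ge(1-3\rho)\eta-\frac1\rho\left(\Pr(X\text{ is exposed})+2ne^{-\lambda^2/2}\right).$$

*Proof* We may assume that some index is open. Let $M$ be the largest open score and $y_0$ the largest settled score, so that $\eta=\Pr(M>y_0)$. The law of $M$ is continuous, so there is a real $y\ge y_0$ with $\Pr(M>y)=(1-\rho)\eta$.

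Let $K$ be the set of queries for which $M\le y$. Then $\Pr(g\in K)\ge\rho$, and

$$\Pr(J=X,\ X\text{ is open})\le\rho\eta+\Pr(Y_J>y). \tag{2}$$

Let $g'$ be a fresh standard Gaussian vector, and put

$$z=Pg'+(I-P)g.$$

By Fact 1, $z$ is standard Gaussian and independent of the transcript. The event $Y_J>y$ is determined by the transcript and implies $g\notin K$. Therefore

$$\rho\Pr(Y_J>y)\le\Pr(g\notin K,\ z\in K)=\Pr(z\notin K,\ g\in K). \tag{3}$$

The equality holds because $g$ and $z$ have the same law.

To bound the right side, write $Y_i(z)$ for the scores of the query $z$. Let $\Psi(z)$ be the maximum of $(Y_i(z)-y)/\|x_i\|$ over the open indices that are not exposed, with $\Psi=-\infty$ if there are none. Note that $\Pr(\Psi(z)>0)\le\eta$. Put $\tau=\rho^2/(2\lambda)$. If $z\notin K$ and $g\in K$, then one of three events occurs.

(i) *The winner for $z$ is exposed.* This has probability $\Pr(X\text{ is exposed})$.

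(ii) *$0<\Psi(z)\le\tau$.* By Lemma 1 this has probability at most $\rho^2\eta+ne^{-\lambda^2/2}$.

(iii) *$\Psi(z)>\tau$ and $g\in K$.* Let $i$ attain $\Psi(z)$. Then

$$\tau<v_i^\top(z-g)=v_i^\top Pz-v_i^\top Pg.$$

Since $z$ is independent of $P$, we have $v_k^\top Pz\le\lambda\|Pv_k\|$ for all open $k$, except with probability at most $ne^{-\lambda^2/2}$. Outside that exception,

$$\lambda\|Pv_i\|+|v_i^\top Pg|>\tau. \tag{4}$$

Now condition on $z$ alone. This fixes the unexposed index $i$ and leaves the law of the transcript unchanged. By Fact 1, the left side of (4) has second moment at most $(\lambda+1)^2\theta\le4\lambda^2\theta$. So (4) has conditional probability at most $4\lambda^2\theta/\tau^2=\rho^2$. Hence event (iii) has probability at most $\rho^2\eta+ne^{-\lambda^2/2}$.

Substitute the three bounds into (3) and then into (2). The theorem follows because $\Pr(J\ne X)\ge\eta-\Pr(J=X,\ X\text{ is open})$. □

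This gives a potential function that applies to all procedures. Let $X_1,X_2$ be the answers to two independent queries, and define

$$\Phi=\mathbb E\,(v_{X_1}^\top v_{X_2})^2.$$

When $\Sigma=I$, this is the mean squared cosine between two independent answers.

**Corollary 1** *Suppose that no score is constant, and let $\rho\in(0,1)$. Every procedure whose budget satisfies*

$$T+1\le\frac{\rho^{16}}{2^{12}\,\Phi\,\ln^4(n/\rho^2)}$$

*finds the answer with probability at most $6\rho$.*

*Proof* Add one inner product to score the output, and take $\lambda^2=2\ln(n/\rho^2)$. The matrix $V=\mathbb Ev_Xv_X^\top$ satisfies $\operatorname{tr}V^2=\Phi$. By the Markov and Cauchy–Schwarz inequalities,

$$\Pr(X\text{ is exposed})\le\frac{\operatorname{tr}(\Pi V)}{\theta}\le\frac{\sqrt{(T+1)\Phi}}{\theta}\le\rho^2.$$

Apply Theorem 2 with $\eta=1$. □

The initial potential may miss difficulties that appear only after some scores are known. To prove Theorem 1 we apply Theorem 2 to the posterior after every round.

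### 3.2 The progress of posterior sampling

Fix $\zeta\in(0,e^{-5}]$ and put

$$\kappa=\zeta/n,\qquad\lambda=\sqrt{2\ln(1/\kappa)}.$$

Then $ne^{-\lambda^2/2}=\zeta$, $\lambda\ge3$ and $1+\ln n\le\lambda^2$.

Consider a *phase* of $R$ consecutive times $t=t_0,\dots,t_0+R-1$. Sums and maxima over $t$ below refer to this phase. The first lemma says that the sampling distribution cannot move to new indices very often. It is a version of the classical maximal inequality for nonnegative martingales.

**Lemma 2** *Let $\Lambda=\sum_j\max_t\mathbf 1_{E_t}\pi_t(j)$. Then $\mathbb E\Lambda\le(1+\ln n)e_{t_0}\le\lambda^2e_{t_0}$.*

*Proof* Fix $j$ and $a\in(0,1]$. Let $\sigma$ be the first time in the phase at which $\pi_t(j)\ge a$. Since the events $E_t$ decrease,

$$
\begin{aligned}
\Pr\left(\max_t\mathbf 1_{E_t}\pi_t(j)\ge a\right)
&=\sum_t\mathbb E\left[\mathbf 1_{\{\sigma=t\}}\eta_t\right]\\
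&\le\frac1a\sum_t\mathbb E\left[\mathbf 1_{\{\sigma=t\}}\eta_t\pi_t(j)\right]
\le\frac{\Pr(E_{t_0},X=j)}a.
\end{aligned}
$$

The same probability is also at most $e_{t_0}$. Use this second bound for $a\le1/n$ and the first for $a>1/n$. Integrating over $a$ gives $e_{t_0}/n+\Pr(E_{t_0},X=j)\ln n$. Now sum over $j$. □

On the event $E_t$, define

$$
\begin{aligned}
A_t&=\{j:\ \kappa\,s_t(X)\le Y_X-Y_j\le4\lambda\,s_t(X)\},\\
B_t&=\{j:\ Y_j>y_t\},\\
c_t&=1-s_{t+1}(X)^2/s_t(X)^2.
\end{aligned}
$$

The indices in $A_t$ trail the winner by an amount comparable to the current uncertainty in the winning score. Those in $B_t$ beat the current output. The number $c_t$ is the fraction of the variance of the winning score that the next round removes. These quantities depend on the true query and are used only in the analysis.

**Lemma 3** *We have*

$$\sum_t\mathbb E\left[\mathbf 1_{E_t}\pi_t(B_t)^2\right]\le2\lambda^2e_{t_0},\qquad
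\sum_t\mathbb E\left[\mathbf 1_{E_t}\pi_t(A_t)\,c_t\right]\le2\lambda^4e_{t_0}.$$

*Proof* The sets $B_t$ decrease, and are empty once $X$ is settled. The sets $B_t\setminus B_{t+1}$ are therefore disjoint, which gives

$$\sum_t\mathbf 1_{E_t}\pi_t(B_t\setminus B_{t+1})\le\Lambda.$$

An index $j\in B_t$ leaves $B_t$ if the first index $k$ drawn in the next round has $Y_k\ge Y_j$. Given $g$ and $\mathcal F_t$, the expected mass that leaves is thus at least

$$\sum_{j,k\in B_t}\pi_t(j)\pi_t(k)\mathbf 1_{\{Y_k\ge Y_j\}}\ge\tfrac12\pi_t(B_t)^2.$$

Together with Lemma 2, this proves the first bound.

For the second, fix an outcome and an index $j$. Since $s_t(X)$ is nonincreasing, the times at which $E_t$ holds and $j\in A_t$ are consecutive. During these times, $s_t(X)$ stays in an interval whose endpoints have ratio $4\lambda/\kappa$. Use $c_t\le1$ at the last such time, and $c_t\le\ln(s_t(X)^2/s_{t+1}(X)^2)$ at the others. The sum of $c_t$ over these times is then at most

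$$1+2\ln(4\lambda/\kappa)=1+2\ln(4\lambda)+\lambda^2\le2\lambda^2.$$

Multiplying by $\max_t\mathbf 1_{E_t}\pi_t(j)$ and summing over $j$ gives

$$\sum_t\mathbf 1_{E_t}\pi_t(A_t)c_t\le2\lambda^2\Lambda.$$

Apply Lemma 2 again. □

The second bound is useful because $A_t$ usually has substantial mass.

**Lemma 4** *For every $t$ and every $u\in(0,1)$,*

$$\Pr\left(E_t,\ \pi_t(A_t)<u\right)\le3u\,e_t+\frac{\mathbb E[\mathbf 1_{E_t}\pi_t(B_t)^2]}{u^2}+\frac{3\zeta}u.$$

*Proof* Condition on $\mathcal F_t$ and apply a union bound. Each of the following statements fails with probability at most $\zeta$:

- (a) $|Y_i-\mu_t(i)|\le\lambda s_t(i)$ for all $i$.
- (b) No open index $i$ has $0<Y_i-y_t<\kappa s_t(i)$.

Define

$$D_t=\left\{j:\ \mu_t(j)+\lambda s_t(j)<\max_i\big(\mu_t(i)-\lambda s_t(i)\big)\right\},\qquad
C_t=\{j:\ s_t(j)\le s_t(X)\}.$$

The set $D_t$ is determined by $\mathcal F_t$, and (a) implies $X\notin D_t$. Hence $\mathbb E[\eta_t\pi_t(D_t)]\le\zeta$, and so

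$$\Pr(E_t,\ \pi_t(D_t)\ge u)\le\zeta/u.$$

Given $\mathcal F_t$ and $E_t$, the index $X$ has law $\pi_t$. Thus $\pi_t(C_t)$ is the distribution function of $s_t(X)$ evaluated at $s_t(X)$. It follows that

$$\Pr(E_t,\ \pi_t(C_t)<3u)\le3u\,e_t.$$

Now suppose that $E_t$, (a) and (b) hold, and let $j\in C_t\setminus(B_t\cup D_t)$. Since $j\notin B_t$, statement (b) gives

$$Y_X-Y_j\ge Y_X-y_t\ge\kappa s_t(X).$$

Since $j\in C_t\setminus D_t$, statement (a) gives

$$Y_j\ge\mu_t(j)-\lambda s_t(j)\ge\mu_t(X)-\lambda s_t(X)-2\lambda s_t(j)\ge Y_X-4\lambda s_t(X).$$

So $j\in A_t$, and therefore $\pi_t(A_t)\ge\pi_t(C_t)-\pi_t(B_t)-\pi_t(D_t)$.

If $\pi_t(A_t)<u$, we must then have $\pi_t(C_t)<3u$, or $\pi_t(B_t)\ge u$, or $\pi_t(D_t)\ge u$. Apply Markov's inequality to $\mathbf 1_{E_t}\pi_t(B_t)^2$ and add up the probabilities. □

The last lemma compares a few random directions with an arbitrary $\Pi$. Expected projections of this kind are studied in randomized linear algebra; see Dereziński et al. (2020).

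**Lemma 5** *Let $w_1,\dots,w_m$ be independent, identically distributed unit vectors with $\mathbb Ew_1w_1^\top=V$, and let $Q$ project onto their span. If $0\preceq W\preceq V$, $0\preceq\Pi\preceq I$ and $h>0$, then*

$$\operatorname{tr}(\Pi W)\le h\operatorname{tr}\Pi+\left(1+\frac1{mh}\right)\operatorname{tr}(W\,\mathbb EQ).$$

*Proof* Put $Z=\sum_kw_kw_k^\top$ and $\Gamma=(I+mV)^{-1}$. For any $v$, the vector $Z\Gamma v$ lies in the range of $Q$, so

$$\|Qv\|^2\ge2v^\top Z\Gamma v-\|Z\Gamma v\|^2.$$

We have $\mathbb EZ=mV$ and $\mathbb EZ^2=mV+m(m-1)V^2\preceq mV(I+mV)$. Taking expectations gives

$$\mathbb EQ\succeq mV\Gamma=I-(I+mV)^{-1}\succeq I-(I+mW)^{-1}.$$

If $\omega_k$ are the eigenvalues of $W$, it follows that

$$\operatorname{tr}(W\,\mathbb EQ)\ge\sum_k\frac{m\omega_k^2}{1+m\omega_k}\ge\left(1+\frac1{mh}\right)^{-1}\sum_{\omega_k>h}\omega_k.$$

On the other hand, computing in an eigenbasis of $W$ gives $\operatorname{tr}(\Pi W)\le h\operatorname{tr}\Pi+\sum_{\omega_k>h}\omega_k$. □

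### 3.3 Proof of Theorem 1

Put $\rho=\epsilon/20$ and $\zeta=\delta\rho^3/20$, so that $\lambda^2=O(\ell)$. Let $R$ be the least integer satisfying

$$R\ge32\lambda^8\rho^{-10},\qquad mR\ge512\lambda^{12}\rho^{-20}(T+1). \tag{5}$$

Fix a competing procedure with budget $T$ and error probability $p$. Give it one more inner product to score its output. We claim that, for every $t_0$,

$$e_{t_0+R}\le p+10\rho\,e_{t_0}+5\zeta/\rho^3. \tag{6}$$

Run the competitor on the same query as Algorithm 1, with independent randomness. Given $\mathcal F_t$, the part of $g$ not yet measured by Algorithm 1 is standard Gaussian on its subspace. The competitor acts on this part as a procedure with budget $T+1$. Let $\Pi_t$ be its matrix from Fact 1 in this conditional problem.

Let $p_t$ be the unconditional probability that $E_t$ holds and $v_t(X)^\top\Pi_tv_t(X)>\theta$. Apply Theorem 2 given $\mathcal F_t$ and take expectations. For each $t$ in the phase,

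$$p\ge(1-3\rho)e_t-\frac{p_t+2\zeta}\rho\ge e_{t_0+R}-3\rho\,e_{t_0}-\frac{p_t+2\zeta}\rho. \tag{7}$$

It remains to bound the average of $p_t$. Define

$$W_t=\mathbb E\left[\pi_t(A_t)\,v_t(X)v_t(X)^\top\,\middle|\,\mathcal F_t,E_t\right]\preceq\sum_i\pi_t(i)\,v_t(i)v_t(i)^\top.$$

Let $Q_t$ project onto the span of the vectors $v_t(i)$ for the $m$ indices drawn next. Then $c_t=\|Q_tv_t(X)\|^2$. Given $\mathcal F_t$, the matrix $Q_t$ is independent of $g$, so

$$\mathbb E\left[\mathbf 1_{E_t}\pi_t(A_t)c_t\,\middle|\,\mathcal F_t\right]=\eta_t\operatorname{tr}\big(W_t\,\mathbb E[Q_t\mid\mathcal F_t]\big).$$

Put $a=\rho^4\theta=\rho^{10}/(16\lambda^4)$ and $h=a/(T+1)$. Lemma 5, Lemma 3 and (5) give

$$\frac1R\sum_t\mathbb E\left[\eta_t\operatorname{tr}(\Pi_tW_t)\right]\le\left(a+\frac{2\lambda^4}R+\frac{2\lambda^4(T+1)}{a\,mR}\right)e_{t_0}\le3a\,e_{t_0}. \tag{8}$$

By Markov's inequality,

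$$p_t\le\Pr\left(E_t,\ \pi_t(A_t)<\rho^2\right)+\frac{\mathbb E[\eta_t\operatorname{tr}(\Pi_tW_t)]}{\rho^2\theta}.$$

Average this over the phase. Bound the first term by Lemma 4 with $u=\rho^2$ together with Lemma 3, and the second by (8). The result is

$$\frac1R\sum_tp_t\le\left(3\rho^2+\frac{2\lambda^2}{\rho^4R}+3\rho^2\right)e_{t_0}+\frac{3\zeta}{\rho^2}\le7\rho^2e_{t_0}+\frac{3\zeta}{\rho^2}.$$

Averaging (7) now proves (6).

Finally, $10\rho=\epsilon/2\le1/2$ and $5\zeta/\rho^3=\delta/4$. Iterating (6) over $k=\lceil\log_2(2/\delta)\rceil$ phases gives

$$e_{kR}\le\frac{p+\delta/4}{1-\epsilon/2}+2^{-k}\le(1+\epsilon)p+\delta.$$

For a large enough $C$, the hypotheses of the theorem imply $t\ge kR$. Taking the infimum over competitors completes the proof. □

### 3.4 Consequences

Because the error guarantee is multiplicative, it can be summed along the whole curve.

**Corollary 2** *Let $N$ be the number of inner products after which Algorithm 1, with $m=1$, first holds the exact answer. Let $N'$ be the number that any other adaptive procedure takes up to and including the computation of $q^\top x_X$. Then*

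$$\mathbb EN=O(\log^7n)\cdot\mathbb EN'.$$

*Proof* Stopping the other procedure after $T$ steps and returning its best scored point shows that $\operatorname{err}(T)\le\Pr(N'>T)$.

Theorem 1 with $\epsilon=1$ and $\delta=1/n$ gives an integer $D=O(\log^7n)$ such that $e_t\le2\Pr(N'>T)+1/n$ whenever $T\ge1$ and $t\ge DT$. Each round settles a new index, so $N\le n$. Therefore

$$\mathbb EN=\sum_{t<n}e_t\le D+1+2D\sum_{T\ge1}\Pr(N'>T)\le2D\,\mathbb EN'.\qquad\square$$

Two extensions follow directly from Theorem 1.

- **The $k$ best points.** Apply the algorithm to the $\binom nk$ sums of $k$ scores. Sums that coincide almost surely never win and may be deleted. Each sum costs $k$ inner products, so the overhead is polynomial in $k$ and $\log n$.
- **Mixtures of $k$ Gaussians.** Run the algorithm once for each component, score the $k$ outputs, and return the best. The optimal error for the mixture is at least the weighted average of the optimal errors for its components. So Theorem 1 holds with an extra factor $O(k)$ in cost.

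## 4 A randomized partition tree of nearly optimal depth

Algorithm 1 saves inner products with the query, but it spends time on simulated queries. All of this simulation can be moved into preprocessing, at a large cost in space.

**Theorem 3** *Let $1\le N\le n$ and $\delta\in(0,1/2]$, and let $e_N$ refer to Algorithm 1 with $m=1$. There is a random tree of depth at most $N$, with $(n/\delta)^{O(N)}$ nodes, such that:*

- *each internal node branches on the interval that contains one inner product with the query;*
- *each leaf stores one index;*
- *the query reaches a leaf storing $X$ with probability at least $1-e_N-\delta$.*

*Proof* Choose $r>0$ with $Ne^{-r^2/2}=\delta/2$, and put $\omega=\delta/(2n^2\sqrt N)$. Divide $[-r,r]$ into $\lceil2r/\omega\rceil$ equal intervals and add the two remaining half-lines.

Scoring an index $i$ at time $t$ is equivalent to learning $w^\top g$ for $w=v_t(i)$. Since $w$ is a linear combination of data points, this takes one inner product with the original query.

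At each node, draw $i$ as Algorithm 1 would and store $w$. Create one child for each interval. For each child, draw a *representative* from the standard normal law conditioned on its interval, and continue as if this had been the answer. Label each leaf with the output of the algorithm.

Now route $g$ down the tree. Let $w_k$ be the orthonormal vectors along its path, let $a_k=w_k^\top g$, and let $\hat a_k$ be the corresponding representatives. Put

$$\hat g=g+\sum_k(\hat a_k-a_k)w_k.$$

Given the earlier path, $a_k$ is standard normal, and hence so is $\hat a_k$. Given the whole path, the part of $g$ orthogonal to the $w_k$ is standard Gaussian on its subspace. So the path and $\hat g$ have the same joint law as a run of Algorithm 1 and its query. The leaf therefore stores the winner for $\hat g$ with probability $1-e_N$.

Except with probability $\delta/2$, all $|a_k|\le r$, and then $\|\hat g-g\|\le\omega\sqrt N$. In that case the winners for $g$ and $\hat g$ differ only if $|Y_i-Y_j|\le\omega\sqrt N\|x_i-x_j\|$ for some $i\ne j$. This has probability at most $n^2\omega\sqrt N=\delta/2$. □

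In particular, suppose that some procedure reaches a given accuracy with polylogarithmically many inner products. Then this tree matches it to within any fixed tolerance, with query time $d\cdot\operatorname{polylog}n$ and quasi-polynomially many nodes.

## 5 Two examples

The first example shows that the overhead in Theorem 1 cannot be made constant by any method that only scores data points.

**Proposition 1** *Let $S$ be the standard basis of $\mathbb R^n$ and let $q\sim N(0,I)$. A procedure that only scores $N$ data points has accuracy at most $(N+1)/n$. However, $\operatorname{err}(T)\to0$ for some $T=O(n\ln\ln n/\ln n)$.*

*Proof* Count the output as one more scored point. The coordinates, listed in the order in which they are read and followed by the unread ones, are independent standard normals. The maximum is among the first $N+1$ with probability at most $(N+1)/n$.

For the second claim, split the coordinates into blocks of size $k=\lfloor\ln n/(16\ln\ln n)\rfloor$, the last possibly smaller, and measure each block sum. Then read the blocks whose sum is at least $\frac12\sqrt{\ln n}$, stopping after $n/\ln n$ coordinates. A given block qualifies with probability at most $(\ln n)^{-2}$, so this cap is reached with probability $o(1)$.

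With probability $1-o(1)$ the maximum exceeds $\sqrt{\ln n}$. Given its position and such a value, the other coordinates are independent, with mean $O(n^{-1/2})$ in absolute value and variance at most one. By Chebyshev's inequality, the block of the maximum qualifies with probability $1-O(k/\ln n)$. □

The second example shows that the four reductions followed by RPTs have no comparable guarantee. For **T2**, which needs bounded queries, we first scale the query to unit length.

**Proposition 2** *Let $S$ be a regular $n$-gon on the unit circle in the first two coordinates of $\mathbb R^d$, where $d>4$, and let $q\sim N(0,I)$. Algorithm 1 with $m=1$ is always correct after two inner products. A forest of $L$ RPTs with leaf size $n_0$, built after any of **T1**–**T4**, has accuracy at most*

$$\frac{Ln_0}n+\sqrt{\frac{Ln}{d-4}}.$$

*Proof* The first two points scored are linearly independent, so they settle every score.

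Split $q=(q_\parallel,q_\perp)$ after the second coordinate. Each reduction multiplies $q$ by a positive function of $\|q\|$ and appends coordinates that depend only on $\|q\|$. Each of the fewer than $Ln$ internal nodes uses a standard Gaussian direction $U$. The components $U_\perp$ play no part in partitioning the data.

Condition on everything except these components. Up to a common scale, the query's projections at the nodes are independent Gaussians of variance $\|q_\perp\|^2$. They depend on the angle of $q_\parallel$ only through the shifts $U_\parallel^\top q_\parallel$. Deleting these shifts changes their joint law by at most

$$\frac{\big(\sum_U(U_\parallel^\top q_\parallel)^2\big)^{1/2}}{2\|q_\perp\|}$$

in total variation. The expectation of this bound is at most $\frac12\sqrt{2Ln/(d-4)}$.

After the deletion, the retrieved set is independent of the angle, and hence of the uniformly distributed index $X$. It contains at most $Ln_0$ points. □

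## 6 Conclusions

For Gaussian queries, posterior sampling attains the optimal accuracy–efficiency trade-off of exact MIPS on every data set, up to a polylogarithmic factor in the number of inner products. Specially designed projection directions, affine reductions to NNS and deep adaptivity can together improve on it by no more than that factor.

The result has three main limitations. The law of the query must be known and Gaussian, or a small Gaussian mixture. The exponents in Theorem 1 are large and have not been optimized. Finally, we do not obtain sublinear running time together with polynomial space, so Algorithm 1 is directly useful only when scores are expensive to obtain.

Three questions remain. What is the true overhead at fixed tolerance, between the $\log n/\log\log n$ of Proposition 1 and the $\log^6n$ of Theorem 1? Does a similar guarantee hold for log-concave queries? Can a tree of polynomial size compete with every other tree of polynomial size?
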